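# On the generic convergence of the generalized Weiszfeld algorithm to a local minimum

Claude

*Autonomous unpublished manuscript*

**Abstract** Drezner's theorem on the generalized Weiszfeld algorithm allows the limit to be a saddle point, gives no rate, and leaves aside iterates that fall on a demand point. We remove these three limitations for almost all instances and starting points. We keep his assumptions and add two: the costs have continuous second derivatives, and those at the vertices of the convex hull of the demand points are *curved*. This means that, as functions of the squared distance, they have a positive first derivative and an almost everywhere non-zero second derivative. For every spanning set of demand points and almost all weights, the algorithm then converges linearly to a strict local minimum from almost every point of the hull. A similar theorem holds for fixed weights and almost all demand points in dimension at least two. For power costs and certain exponential costs, both may be fixed if finitely many values of one parameter are excluded. Exceptional instances do exist, and in one of them an open set is attracted to a nondegenerate saddle point.

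**Keywords** Location · Weber problem · Weiszfeld · Saddle points · Mean shift

## 1 Introduction

Let $A_1,\dots,A_n$ be distinct demand points in $\mathbb R^m$, with weights $w_i>0$ and convex hull $K$. We assume that they span $\mathbb R^m$ affinely; otherwise one works in their affine hull. Write $d_i=|X-A_i|$ and $D_i=d_i^2$. The generalized Weber problem is to minimize

$$f(X)=\sum_{i=1}^n w_if_i(d_i)=\sum_{i=1}^n w_i\phi_i(D_i).\tag{1}$$

The generalized Weiszfeld algorithm (GWA) is the iteration $X_{k+1}=T(X_k)$, where

$$T(X)=\frac1W\sum_{i=1}^n g_iA_i,\qquad g_i=2w_i\phi_i'(D_i),\qquad W=\sum_{i=1}^n g_i.\tag{2}$$

We regard $T$ as defined on $\Omega=\mathbb R^m\setminus\{A_1,\dots,A_n\}$, so a sequence stops if it reaches a demand point.

The case $f_i(d)=d$ goes back to Weiszfeld (1937) and Kuhn (1973). The starting points that lead to a demand point in that case were studied by Chandrasekaran and Tamir (1989), Cánovas et al. (2002) and Brimberg (2003). Building on Morris (1981), Drezner (2009) treated all twice differentiable, non-decreasing, concave $\phi_i$. His Theorem 2 states that the iterates converge to a local minimum or a saddle point, unless one of them is a local maximum. Its proof passes from a subsequence to the whole sequence by continuity of $T$ alone, which is not sufficient, and we do not rely on that step.

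The same iteration is known in statistics as mean shift. Li et al. (2007) proved convergence when there are finitely many stationary points. Yamasaki and Tanaka (2024) proved convergence to a stationary point, with rates, under a Łojasiewicz condition. Neither result excludes saddle points. More is known for special kernels; see Carreira-Perpiñán (2007) for the Gaussian and Huang et al. (2018) for a modified Epanechnikov iteration.

General theorems on avoiding saddle points require the Jacobian of the iteration to be nonsingular everywhere (Lee et al. 2019) or almost everywhere (Muşat and Boumal 2025). For gradient descent, those papers arrange this by taking a small or generic step size. The GWA has no step size to choose, and its Jacobian can be singular on an open set even when all $\phi_i$ are smooth with $\phi_i''<0$ (Sect. 4).

We show that the data of the problem can take the place of the step size. The main steps are Lemmas 6 and 7, which establish nonsingularity for generic weights or generic demand points when enough of the costs are curved. They lead to Theorem 2, in which "a local minimum or a saddle point" becomes "a strict local minimum, at a linear rate" for almost every instance and start. It needs no analyticity, no Łojasiewicz condition, and no differentiability at the demand points. Section 3 treats fixed instances for two families of costs.

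## 2 A proof of convergence to a local minimum

The assumptions on the costs are

$$\phi_i\in C[0,\infty)\cap C^2(0,\infty),\qquad \phi_i'\ge0,\tag{3}$$

$$\phi_i''\le0.\tag{4}$$

A cost is *curved* if $\phi_i'>0$ on $(0,\infty)$ and $\phi_i''\ne0$ almost everywhere. We assume that at least one cost is curved, so that $W>0$.

We say that the GWA *succeeds from* $X_0$ if no iterate is a demand point, the sequence converges to a strict local minimum $X^*$ of $f$, and for some $\theta<1$ and all large $k$

$$|X_{k+1}-X^*|\le\theta\,|X_k-X^*|.$$

Put $c_i=-4w_i\phi_i''(D_i)$, so that $\nabla g_i=c_i(A_i-X)$. On $\Omega$,

$$\nabla f=W\,(X-T),\qquad T'=\frac1W\sum_i c_i(A_i-T)(A_i-X)^{\top}.\tag{5}$$

A *stationary point* is a zero of $\nabla f$ in $\Omega$, or equivalently a fixed point of $T$. At such a point

$$T'=I-\frac1W\nabla^2f=\frac1W\sum_i c_i(A_i-X)(A_i-X)^{\top}.\tag{6}$$

The point is *nondegenerate* if $\nabla^2f$ is nonsingular there. We begin with Drezner's descent property in quantitative form.

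**Lemma 1** *We have $f(T(X))\le f(X)-\frac12W(X)|T(X)-X|^2$. The cluster points of an infinite GWA sequence form a non-empty connected set of stationary points and demand points.*

*Proof* By (4), $f(Z)\le f(X)+\frac12\sum_i g_i(X)[D_i(Z)-D_i(X)]$. At $Z=T(X)$ the sum equals $-W(X)|T(X)-X|^2$.

The iterates lie in $K$ for $k\ge1$. There $f$ is bounded and $W\ge 2w_i\phi_i'((\operatorname{diam}K)^2)>0$ for any curved $\phi_i$. Hence $X_{k+1}-X_k\to0$. A bounded sequence with this property has a connected set of cluster points (Ostrowski 1966). By continuity, a cluster point in $\Omega$ is fixed by $T$. □

Call $A_j$ *attracting* if it is a strict local minimum and $|T(X)-A_j|\le\theta|X-A_j|$ near $A_j$ for some $\theta<1$. Call it *inaccessible* if no infinite GWA sequence converges to it. Define

$$\rho_j=\Big|\sum_{i\ne j}g_i(A_j)(A_i-A_j)\Big|,\qquad \ell_j=\liminf_{d\downarrow0}w_jf_j'(d)\in[0,\infty].$$

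The next lemma extends Kuhn's (1973) analysis at a demand point and the test in Drezner (2009, Theorem 3).

**Lemma 2** *(a) If $\rho_j<\ell_j$, then $A_j$ is attracting. (b) If $\rho_j>\ell_j$, then $A_j$ is inaccessible. (c) If $\rho_j=0$ and $\phi_j'(0+)=\infty$, then $A_j$ is attracting.*

*Proof* Take $A_j$ as the origin. Then

$$T(X)=\frac{R(X)}{G(|X|)+V(X)},\qquad R=\sum_{i\ne j}g_iA_i,\quad V=\sum_{i\ne j}g_i,\quad G(d)=\frac{w_jf_j'(d)}d.\tag{7}$$

Here $G$ is non-increasing, $R$ and $V$ are $C^1$ near $0$, and $|R(0)|=\rho_j$. The sum of the terms $i\ne j$ in (1) has gradient $-R(0)$ at $0$.

(a) Choose $\rho_j<\rho<\ell<\ell_j$. Near $0$ we have $|T(X)|\le(\rho/\ell)|X|$ and $f(X)-f(0)\ge(\ell-\rho)|X|$.

(b) Choose $\ell_j<\rho<\rho_j$ and a ball about $0$ on which $|R|\ge\rho$ and $V\le\bar V$. Suppose that $X_k$ is non-zero and in this ball for all $k\ge k_0$. By the definition of $\ell_j$, some $r\in(0,|X_{k_0}|]$ satisfies $r(G(r)+\bar V)\le\rho$. If $k\ge k_0$ and $|X_k|\ge r$, then $|X_{k+1}|\ge\rho/(G(r)+\bar V)\ge r$. So the sequence does not tend to $0$.

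(c) Now $R(X)=O(|X|)$ and $G(0+)=\infty$, so $T(X)=o(|X|)$. With $d=|X|$, term $j$ of (1) exceeds its value at $0$ by $\int_0^d sG(s)\,ds\ge G(d)d^2/2$. The sum of the other terms changes by $O(d^2)$. □

The following lemma is a version of the avoidance principle of Lee et al. (2019) and Muşat and Boumal (2025). We include a proof because $T$ is not defined everywhere.

**Lemma 3** *Suppose that $T(S\cap\Omega)\subset S$ and that $\det T'\ne0$ almost everywhere in $S$. Then, for almost every $X_0\in S$, the GWA sequence is infinite and does not converge to a stationary point at which $\nabla^2f$ has a negative eigenvalue.*

*Proof* At such a point $X^*$, the matrix $L=T'(X^*)$ is symmetric and has an eigenvalue greater than $1$, by (6). Let $E$ be the sum of the eigenspaces whose eigenvalues exceed $1$ in modulus, and let $\mu$ be the least of these moduli. Choose $\epsilon>0$ with $\mu-2\epsilon>1+2\epsilon$, and a closed ball about $X^*$ on which $\|T'-L\|\le\epsilon$. Let $N$ be the closed set of points whose entire sequence lies in this ball.

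Write the difference of two points of $N$ as $p+q$ with $p\in E$ and $q\perp E$. If $|q|\le|p|$, the components of the difference of their images satisfy

$$|p^+|\ge(\mu-2\epsilon)|p|,\qquad |q^+|\le(1+2\epsilon)|p|\le|p^+|.$$

This estimate can be repeated indefinitely inside the ball, which forces $p=0$. Thus $N$ meets each translate of $E$ at most once, and it is null by Fubini's theorem.

The interiors of countably many such balls cover all the points $X^*$. Let $Z$ be the union of the corresponding sets $N$ and the demand points. Apart from a null set, $S$ is covered by countably many open sets on which $T$ is a diffeomorphism. So the preimage in $S$ of a null set is null. By induction, almost no $X_0\in S$ has an iterate in $Z$. □

**Theorem 1** *Let $S=K$ or $S=\mathbb R^m$. Suppose, in addition to the assumptions of this section, that*

*(i) every stationary point is nondegenerate;*

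*(ii) every demand point is attracting or inaccessible;*

*(iii) $\det T'\ne0$ almost everywhere in $S$.*

*Then the GWA succeeds from almost every $X_0\in S$.*

*Proof* Take $X_0$ as in Lemma 3. By (i) the stationary points are isolated, hence countable. A non-empty countable connected set is a point, so the sequence converges by Lemma 1. If the limit is a demand point, it is attracting by (ii). Otherwise the Hessian at the limit is positive definite, by (i) and Lemma 3. Since all $c_i\ge0$, (6) shows that $T'$ is symmetric there with eigenvalues in $[0,1)$. This gives the linear rate. □

We verify (i)–(iii) in two settings. In both, the functions $\phi_i$ are fixed.

- **Setting W.** The demand points are fixed and the costs at the vertices of $K$ are curved. The parameter is $w\in(0,\infty)^n$.
- **Setting P.** The weights are fixed, $m\ge2$, and at least $m+1$ costs are curved. The parameter is $(A_1,\dots,A_n)$. We restrict it to spanning configurations with no three points collinear, which form an open set of full measure.

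Condition (i) follows from a standard use of Sard's theorem, as in Morse and Cairns (1969).

**Lemma 4** *In either setting, (i) holds for almost every parameter.*

*Proof* The vector $\nabla f=\sum_i g_i(X-A_i)$ is a $C^1$ function of $X\in\Omega$ and the parameter. We claim that its derivative in the parameter is onto.

In Setting W, the range contains $X-A_i$ for each vertex $A_i$, and these vectors span $\mathbb R^m$. In Setting P, the derivative in $A_i$ is $-g_iI+c_i(X-A_i)(X-A_i)^{\top}$. Its range contains $(X-A_i)^\perp$ when $g_i>0$. At least three points have $g_i>0$, and they are not collinear, so two of these hyperplanes differ. This proves the claim.

The zero set of $\nabla f$ is therefore a $C^1$ manifold of the same dimension as the parameter space. Sard's theorem holds for $C^1$ maps between manifolds of equal dimension. So almost every parameter is a regular value of the projection of this manifold to the parameter space. If $\nabla^2f\,v=0$ with $v\ne0$ at a stationary point, then $(v,0)$ is a tangent vector annihilated by the projection, and the parameter is not a regular value. □

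**Lemma 5** *In either setting, (ii) holds for almost every parameter.*

*Proof* By Lemma 2 it suffices that $\rho_j\ne\ell_j$. This is clear if $\ell_j=\infty$.

In Setting W, $\rho_j$ is the norm of a non-zero linear function of the weights other than $w_j$. If $\ell_j=0$, equality confines $w$ to a proper subspace. If $0<\ell_j<\infty$, equality determines $w_j$ from the other weights.

In Setting P, fix $A_j$ and its distances to the other points. Then $\rho_j^2=|\sum_{i\ne j}b_iu_i|^2$, where the $u_i$ are free unit vectors and the $b_i\ge0$ are constants, at least two of them positive. This is a non-constant analytic function on a connected product of spheres, so its level sets are null. Fubini's theorem completes the proof. □

For condition (iii) we use the square matrix of order $m+1$

$$M(X)=\sum_{i=1}^n\begin{pmatrix}1\\A_i\end{pmatrix}\begin{pmatrix}g_i& c_i(A_i-X)^{\top}\end{pmatrix}=\begin{pmatrix}W&\nabla W^{\top}\\WT&(WT)'\end{pmatrix}.\tag{8}$$

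Taking the Schur complement of $W$ gives $\det M=W^{m+1}\det T'$.

**Lemma 6** *In Setting W, for almost every $w$, $\det T'\ne0$ almost everywhere in $K$.*

*Proof* For almost every $X\in K$ we have $\phi_i''(D_i)<0$ for every vertex $A_i$. Fix such an $X$. Then $\det M(X)$ is a polynomial in $w$. By Fubini's theorem it is enough to show that this polynomial is not identically zero.

By Carathéodory's theorem there is a set $J$ of $m+1$ affinely independent vertices in which $X$ has barycentric coordinates $\beta_i\ge0$. Evaluate the polynomial at $w_i=1$ for $i\in J$ and $w_i=0$ otherwise. Then $M$ is a product of two square matrices. The first has columns $(1,A_i^{\top})^{\top}$, $i\in J$, and is nonsingular. The second has rows $(g_i,\ c_i(A_i-X)^{\top})$, $i\in J$.

Suppose that a combination of these rows with coefficients $y_i$ vanishes. Every linear relation among the vectors $A_i-X$, $i\in J$, is a multiple of $\beta$. Hence $y_i=\sigma\beta_i/c_i$ for some $\sigma$, and the first coordinate gives

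$$\sigma\sum_{i\in J}\frac{\beta_ig_i}{c_i}=0.$$

The sum is positive, so $\sigma=0$. The second matrix is therefore nonsingular too. □

**Lemma 7** *In Setting P, for almost every configuration, $\det T'\ne0$ almost everywhere in $\mathbb R^m$.*

*Proof* The determinant depends only on the vectors $A_i-X$. By Fubini's theorem we may take $X=0$ and prove that $\det M\ne0$ for almost every configuration. Write $A_i=r_iu_i$ with $|u_i|=1$. For almost all radii, at least $m+1$ indices have $g_i>0$ and $c_i\ne0$. Fix such radii. Number these indices $1,\dots,m+1$ so that $c_m$ and $c_{m+1}$ have the same sign, which is possible even without (4) because $m+1\ge3$.

Turning the $u_i$ changes none of the numbers $g_i,c_i$. So $\det M$ is a polynomial in the $u_i$, and thus an analytic function on a connected product of spheres. It suffices to find one point where it is not zero.

Let $e_1,\dots,e_m$ be the coordinate vectors. Take $u_i=e_i$ for $i<m$, and $u_i=\epsilon_ie_m$ with $\epsilon_i=\pm1$ for $i\ge m$. Number the rows and columns of $M$ from $0$. For $1\le i<m$, row $i$ is $r_i(g_i,\ c_ir_ie_i^{\top})$. Subtract $1/r_i$ times this row from row $0$. Column $i$ then has the single non-zero entry $c_ir_i^2$, and

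$$\det M=\prod_{i<m}c_ir_i^2\cdot\Big[\sum_{i\ge m}g_i\sum_{i\ge m}c_ir_i^2-\sum_{i\ge m}\epsilon_ig_ir_i\sum_{i\ge m}\epsilon_ic_ir_i\Big].$$

Multiply the bracket by $\epsilon_m\epsilon_{m+1}$ and average over all signs. The result is $-r_mr_{m+1}(g_mc_{m+1}+g_{m+1}c_m)\ne0$. Hence some choice of signs gives $\det M\ne0$. □

We can now state the main result.

**Theorem 2** *Let the costs satisfy (3) and (4).*

*(a) Fix any demand points spanning $\mathbb R^m$, and suppose that the costs at the vertices of $K$ are curved. For almost every weight vector and almost every $X_0\in K$, the GWA never meets a demand point and converges linearly to a strict local minimum of $f$.*

*(b) Let $m\ge2$, fix any positive weights, and suppose that at least $m+1$ costs are curved. The same conclusion holds for almost every $(A_1,\dots,A_n)$ and almost every $X_0\in\mathbb R^m$.*

*Proof* Lemmas 4–7 give the conditions of Theorem 1, with $S=K$ in (a) and $S=\mathbb R^m$ in (b). □

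### 2.1 Comments

1. Part (b) allows equal weights. It thus applies, with probability one, to mean shift with a curved cost when the $n\ge m+1$ sample points and the starting point have a joint density.
2. "Almost every $X_0$" cannot be dropped, since a saddle point is fixed by $T$. The theorem makes no claim about a prescribed start such as the center of gravity.
3. Adding $\epsilon d$, with any $\epsilon>0$, to a cost satisfying (3) and (4) makes it curved. We do not know whether the condition $\phi_i''\ne0$ can be omitted from Theorem 2.

### 2.2 Examples

The following costs satisfy (3) and (4) and are curved, so both parts of Theorem 2 apply to any mixture of them. The first three are among the examples of Drezner (2009).

- Power costs $d^\lambda$ and their smoothed versions $(d^2+\epsilon)^{\lambda/2}$, for $0<\lambda<2$.
- The competitive location cost $-1/(1+hd^\lambda)$, for $h>0$ and $0<\lambda\le2$.
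- The exponential cost $1-e^{-\alpha d^\lambda}$, for $\alpha>0$ and $0<\lambda\le2$.
- Every cost satisfying (3) with $f_i'>0$ and $f_i''\le0$, because $\phi_i''=(df_i''-f_i')/(4d^3)$.

### 2.3 Relaxing the assumptions

Without concavity the iterates may oscillate, but saddle points are still avoided.

**Corollary 1** *Assume (3), but not (4), in Setting P. For almost every configuration and almost every $X_0$, the sequence is infinite. If it converges to a point of $\Omega$, that point is a strict local minimum.*

*Proof* Lemmas 3, 4 and 7 do not use (4). □

Costs of finite range, such as Tukey's biweight loss, are not curved. They are covered when the start is better than anything that $m$ demand points alone can offer.

**Corollary 2** *Let $m\ge2$, fix the weights, and assume (3) and (4). Suppose that each $\phi_i$ vanishes on $[b_i,\infty)$ and has $\phi_i''<0$ almost everywhere on $(0,b_i)$. Let $B$ be the sum of the $m$ largest numbers $w_i|\phi_i(0)|$. For almost every configuration, the GWA succeeds from almost every $X_0$ with $f(X_0)<-B$.*

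*Proof* Note that $\phi_i'>0$ on $(0,b_i)$. At each point of the open set $S=\{f<-B\}$, at least $m+1$ indices have $D_i<b_i$. So $W$ is locally bounded away from zero in $S$, and hence bounded away from zero on the compact set $\{f\le f(X_0)\}$. Lemma 1 therefore remains valid, $S$ is invariant, and all cluster points lie in $S$.

In Setting P, the proofs of Lemmas 4, 5 and 7 use curvedness only to supply $m+1$ terms with $\phi_i'>0$, and almost surely $\phi_i''\ne0$, at the point under consideration. (At a demand point, $m$ other terms suffice.) They thus give (i)–(iii) inside $S$, and the proof of Theorem 1 applies. □

## 3 On fixed weights and demand points

For two families of costs the data need not be generic. Throughout this section $m\ge2$, and the weights and the spanning demand points are arbitrary. The families are

$$f_i(d)=d^\lambda,\qquad\text{with parameter }\lambda\in(0,2),\tag{9}$$

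$$f_i(d)=1-\exp(-t\alpha_id^\lambda),\qquad\text{with parameter }t>0.\tag{10}$$

In (10), the $\alpha_i>0$ and a rational $\lambda\in[1,2]$ are fixed. When $\lambda=2$, both $f$ and $T$ are analytic everywhere. We then take $\Omega=\mathbb R^m$ and treat demand points like any other point, so condition (ii) is not needed. The proof of Lemma 3 still shows that almost all sequences miss them.

**Lemma 8** *For (9) and (10), $\det T'\ne0$ almost everywhere in $\mathbb R^m$.*

*Proof* The determinant is analytic on the connected set $\Omega$, so one non-zero value suffices. All $c_i$ are positive. If $\lambda=2$, a minimizer of $f$ over $K$ is fixed by $T$ (Lemma 1), and $T'$ is positive definite there by (6).

If $\lambda<2$, use (7) with $j=1$, so that $g_1\to\infty$ as $X\to0$. The matrix $R'(0)=\sum_{i\ne1}c_iA_iA_i^{\top}$ is positive definite. With $v=(R')^{-1}R$, (8) gives, near $0$,

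$$\frac{\det M}{\det R'}=W-\nabla W^{\top}v=g_1+c_1X^{\top}v(X)+O(1).$$

If $v(0)\ne0$, let $X\to0$ along the ray through $v(0)$. If $v(0)=0$, then $v(X)=X+o(|X|)$ and any ray will do. In both cases $X^{\top}v(X)\ge0$ eventually, and the right side tends to infinity. □

To obtain (i) we use two published results.

- (van den Dries and Miller 1994) A set definable in the real exponential field is a finite union of connected real analytic submanifolds.
- (Ax 1971) Let $y_1,\dots,y_r$, $r\ge1$, be real analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.

Okuno (2026) and Améndola and Rodriguez (2026) used transcendence to prove that Gaussian mixtures have finitely many stationary points, an idea they credit to Wang. We adapt it to a moving parameter.

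**Lemma 9** *For (9) and (10), condition (i) fails for only finitely many values of the parameter.*

*Proof* The pairs consisting of a parameter value and a degenerate stationary point form a definable set. If the lemma is false, this set contains an analytic arc on which the parameter is not constant. Regard all quantities as elements of the fraction field of the analytic functions on this arc. The parameter is then transcendental over $\mathbb R$. Put $P_i=(X-A_i)(X-A_i)^{\top}/D_i$; these matrices are not needed when $\lambda=2$.

*Family (9).* Let $s=\lambda-2$, $u_i=\log(d_i/d_1)$, $z_i=e^{su_i}$ and $F=\mathbb R(z_1,\dots,z_n)$. Stationarity and degeneracy read

$$X=\frac{\sum w_iz_iA_i}{\sum w_iz_i},\qquad \det\Big(I+s\,\frac{\sum w_iz_iP_i}{\sum w_iz_i}\Big)=0.$$

The first equation puts the coordinates of $X$ in $F$, and hence also $e^{2u_i}=D_i/D_1$. The second is a polynomial equation for $s$ over $F$ with constant term $1$. So $s$ is algebraic over $F$, and $F\ne\mathbb R$.

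Let $U$ be the $\mathbb Q$-span of the $u_i$, and let $a=\dim_{\mathbb Q}(sU+\mathbb R)/\mathbb R$. Then $a\ge1$, and $F$ has transcendence degree at most $a$. Choose a basis $v_1,\dots,v_p$ of $U$ whose first $q$ members span $U\cap(sU+\mathbb R)$. For $j\le q$,

$$v_j=s\sum_{l=1}^p C_{jl}v_l+\text{constant},\qquad C_{jl}\in\mathbb Q.$$

As a linear system for $v_1,\dots,v_q$, this has a determinant that is a polynomial in $s$ with constant term $1$. The determinant is non-zero because $s$ is transcendental. Hence $U\subset\mathbb R(s,v_{q+1},\dots,v_p)$.

The space $U+sU$ has dimension $r=a+p-q$ modulo constants. The exponentials of its elements are algebraic over $F$. So its elements and their exponentials are all algebraic over $F(v_{q+1},\dots,v_p)$, which has transcendence degree at most $r$. This contradicts Ax's theorem.

*Family (10).* Let $y_i=-t\alpha_id_i^\lambda$, $z_i=e^{y_i}$ and $F=\mathbb R(z_1,\dots,z_n)$. Stationarity reads

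$$\sum_i w_i\alpha_iz_id_i^{\lambda-2}(X-A_i)=0.\tag{11}$$

The Hessian is $t\lambda(H_0-tH_1)$, where

$$H_0=\sum_i w_i\alpha_iz_id_i^{\lambda-2}\big(I+(\lambda-2)P_i\big),\qquad H_1=\lambda\sum_i w_i\alpha_i^2z_id_i^{2\lambda-4}(X-A_i)(X-A_i)^{\top}.$$

The matrix $H_0$ is positive definite, because $\lambda\ge1$ and the demand points are not collinear.

Let $E$ be generated over $F$ by the coordinates of $X$ and the $d_i^{\lambda-2}$. Let $\delta$ be a derivation of $E$ that vanishes on $F$. Since $\lambda$ is rational, $\delta$ obeys the chain rule on $d_i^{\lambda-2}$. Applying $\delta$ to (11) gives $H_0\,\delta X=0$, so $\delta=0$. A finitely generated extension in characteristic zero with no non-zero derivation is algebraic. Thus $E$ is algebraic over $F$.

The equation $\det(H_0-tH_1)=0$ has coefficients in $E$ and a non-zero constant term. So $t$, and with it every $y_i$, is algebraic over $F$. In particular $F\ne\mathbb R$, and the $y_i$ span a $\mathbb Q$-space of dimension $r\ge1$ modulo constants. The field generated by the $y_i$ and $z_i$ has the same transcendence degree as $F$, which is at most $r$. This again contradicts Ax's theorem. □

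**Theorem 3** *Let $m\ge2$, and fix any positive weights and any demand points spanning $\mathbb R^m$. The GWA succeeds from almost every $X_0\in\mathbb R^m$*

*(a) for the costs (9), for all but finitely many $\lambda\in(0,2)$;*

*(b) for the costs (10) with fixed rational $\lambda\in[1,2]$, for all but finitely many $t>0$.*

*Proof* By Theorem 1 and Lemmas 8 and 9, it remains to check (ii) when $\lambda<2$. For $\lambda<1$ we have $\ell_j=\infty$, and Lemma 2(a) applies. For $1<\lambda<2$ we have $\ell_j=0$ and $\phi_j'(0+)=\infty$, and Lemma 2(b) or 2(c) applies.

In (9), the value $\lambda=1$ may be counted among the exceptions. In (10) with $\lambda=1$, the function $(\rho_j^2-\ell_j^2)/t^2$ is a finite real exponential sum in $t$. It tends to $-(w_j\alpha_j)^2$ as $t\to\infty$, so it is not identically zero and has finitely many zeros. For all other $t$, Lemma 2(a) or 2(b) applies. □

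## 4 Two exceptional instances

**A degenerate saddle point.** Take $f_i(d)=1-e^{-8d^2/3}$ in the plane. Put weight $3$ at each of $(0,\pm\frac14)$ and weight $e^{4/3}$ at each of $(1,\pm\frac14)$. Then

$$T(x,y)=\Big(\frac1{1+3e^{(4-16x)/3}},\ \frac14\tanh\frac{4y}3\Big).$$

The second component is a contraction fixing $0$. The first, $T_1$, is increasing and has $T_1(\frac14)=\frac14$ and $T_1'(\frac14)=1$. It is strictly convex on the half-line where $T_1<\frac12$, so $T_1(x)>x$ there for $x\ne\frac14$.

Hence every start with $x\le\frac14$ converges to $(\frac14,0)$. By (5), $f$ is strictly decreasing in $x$ through that point, so it is not a local minimum. The exceptional sets in Theorems 2 and 3(b) can therefore be non-empty.

**A nondegenerate saddle point.** Take unit weights at the twelve points $A_i=(a_i,b_i)$ of the grid $\{-4,-1,1,4\}\times\{-1,0,1\}$. Let $Q=(3,0)$, an interior point of $K$. We prescribe $h_i=2\phi_i'$ near two arguments:

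$$h_i\big(D_i(0)+\tau\big)=\eta_i-\tau,\qquad h_i\big(D_i(Q)+\tau\big)=\gamma_i-\kappa_i\tau+\sigma_i\tau^2\qquad(|\tau|\text{ small}).$$

The constants are given in Table 1, except for the $\sigma_i$, which are chosen below.

**Table 1** Data for the second instance

| $a_i$ | $D_i(0)-b_i^2$ | $D_i(Q)-b_i^2$ | $\eta_i$ | $\gamma_i$ | $\kappa_i$ |
|---|---|---|---|---|---|
| $-4$ | 16 | 49 | 2 | 1 | 1 |
| $-1$ | 1 | 16 | 10 | 9 | 1 |
| $1$ | 1 | 4 | 10 | 1 | 18 |
| $4$ | 16 | 1 | 2 | 3 | 1 |

In each row the smaller argument has the larger value, and both slopes are negative. So, whatever $\sigma_i$ is, $h_i$ extends to a positive $C^\infty$ function on $[0,\infty)$ with $h_i'<0$. All the costs then satisfy (3) and (4) and are curved.

At the origin, $T(0)=0$, $W=72$ and $c_i=2$. By (6),

$$T'(0)=\operatorname{diag}(17/6,\ 2/9),\qquad \nabla^2f(0)=\operatorname{diag}(-132,\ 56).$$

The origin is thus a nondegenerate saddle point. Near it, $T$ commutes with reflection in the vertical axis. So a short segment of that axis is invariant and is attracted to the origin.

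For $X=Q+\xi$, put $\tau_i=D_i(X)-D_i(Q)=|\xi|^2-2(A_i-Q)^{\top}\xi$. Table 1 gives $\sum\gamma_iA_i=0$, $\sum a_i\kappa_i(A_i-Q)=0$ and $\sum a_i\kappa_i=51$. Hence $T(Q)=0$, and for small $\xi$

$$\sum_i a_ig_i(X)=-51|\xi|^2+\sum_i a_i\sigma_i\tau_i^2.\tag{12}$$

The second divided differences of $\tau_i^2$ along a row and along a column of the grid are $4\xi_1^2$ and $4\xi_2^2$. So $|\xi|^2$ is a linear combination of the $\tau_i^2$. Since no $a_i$ is zero, the $\sigma_i$ can be chosen to make (12) vanish identically.

Then $T$ maps a neighborhood of $Q$ into the attracted segment, and every start in that neighborhood converges to the saddle point. Smoothness and strict concavity alone therefore do not ensure that nondegenerate saddle points are avoided.

## 5 Summary

Under (3) and (4), and for spanning demand points, the GWA misses the demand points and converges linearly to a strict local minimum in each of the following cases.

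1. The costs at the vertices of the hull are curved. The result holds for almost all weights and almost every start in the hull.
2. The dimension $m$ is at least two and $m+1$ costs are curved. The result holds for all weights, almost all demand points and almost every start.
3. The dimension is at least two and the costs are (9) or (10). The result holds for all weights and demand points, all but finitely many parameter values, and almost every start.

The instances of Sect. 4 show that the saddle point alternative in Drezner's theorem cannot be removed for all data.
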